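\documentclass[11pt,a4paper]{amsart}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\newcommand{\Ex}{\mathop{\mathbb{E}}\nolimits}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tmix}{t_{\mathrm{mix}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{Local-to-Global Entropy Contraction is Optimal for Non-Decreasing Profiles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We show that the local-to-global entropy contraction ratio of \citet{GM20} and \citet{CLV20} is exactly optimal whenever the local parameters are positive and non-decreasing in the level.
This holds even for unweighted complexes with arbitrarily good local spectral expansion, so the stronger variance bound of \citet{AL20} fails for entropy.
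The resulting mixing time bound is attained as well: up to a polynomial in the dimension for constant profiles, and up to a constant for capped spectral independence profiles with a fixed, sufficiently large parameter.
\end{abstract}

\maketitle

\section{Introduction}

The down-up walk on the facets of a simplicial complex can be analyzed through the graphs in its links.
Let the facets have size $d$, and suppose that in the link of each face of size $k$, the step from an edge to a random endpoint shrinks variance by a factor $(1+a_k)/2$.
\citet{AL20} proved that the walk then has spectral gap at least $\frac1d\prod_k(1-a_k)$.
Suppose instead that the same step shrinks relative entropy by this factor.
Extending an argument of \citet{CGM21}, \citet{GM20} and independently \citet{CLV20} proved that the walk then contracts relative entropy at rate $1/X_d$, where
\begin{align}\label{eqn:Xd}
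  X_d=1+\sum_{i=0}^{d-2}\prod_{k=i}^{d-2}\frac{1+a_k}{1-a_k}.
\end{align}
Its mixing time is therefore $O(X_d\log\log(1/\pi_{\min}))$, where $\pi_{\min}$ is the least probability of a facet.

There is a good reason to suspect that \eqref{eqn:Xd} is lossy.
Its proof also applies to variances, and \citet{GM20} showed that in that setting it never beats the Alev--Lau bound on profiles $(a_0,\dots,a_{d-2})$ consistent with the trickling down theorem of \citet{Opp18}.
The difference can be large.
For a constant profile it is exponential in $d$.
For the profile $a_k=\min\{\theta,\eta/(d-k-1)\}$, which has the shape given by spectral independence \citep{ALO20}, it is the difference between $d^{1+2\eta}$ and $d^{1+\eta}$.

We show that for entropy there is no loss.
For every profile with $0<a_0\le\dots\le a_{d-2}<1$, a class containing both families above, we construct complexes whose entropy contraction rate and modified log-Sobolev constant are arbitrarily close to $1/X_d$ (Theorem~\ref{thm:main}).
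The same complexes are extremal at all lower levels.
They are unweighted and their links have arbitrarily small positive upper bounds on the second eigenvalue, so adding such a spectral assumption does not help.
On the other hand, the modified log-Sobolev bound of \citet{GM20} for the \emph{up-down} walk can be improved.
We give the improvement, and show that it is optimal at level $d-1$ for the same profiles (Theorem~\ref{thm:up-down}).

Slow contraction in one step does not imply slow mixing, and a second construction is needed to keep the contraction slow for a long time.
For the profile $\min\{\theta,\eta/(d-k-1)\}$ with $C\le\eta\le d$, where $C$ depends only on $\theta$, we obtain complexes with mixing time at least $\eta^{-C}X_d\log\log(1/\pi_{\min})$ and relaxation time at most $2d$ (Theorem~\ref{thm:mixing}).
For fixed $\eta\geq C$ this matches the upper bound up to a constant.
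For $\eta=d$ the profile is constant, and the exponentially large upper bound is matched up to a polynomial in $d$.

Product measures show that \eqref{eqn:Xd} is sharp when all $a_k=0$, but we know of no earlier example attaining it where it differs from the Alev--Lau bound.
\citet{AJKPV21} and \citet{HT26} show that entropic independence alone does not control single-site updates.
Their examples use pairs of coordinates that are locked together, so the local contraction itself degenerates.
\citet{GP26} prove dimension-free entropy factorization for spectrally independent, totally connected pairwise systems with bounded marginals, and show that it fails for general many-body interactions.
\citet{CCGP24} separate several notions of entropy contraction for general Markov chains.
Closest to our method is the work of \citet{Zhu26}, who uses weights decaying rapidly along a shelling to make all local second eigenvalues small.
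Our weights are of this kind.
The additional point is that the local \emph{entropy} inequalities follow from linear inequalities between the exponents of the weights, and we can make these inequalities tight all at once.

\section{Preliminaries}

\subsection{Complexes and walks}

All complexes are finite.
Let $\cC$ be a pure simplicial complex whose facets have size $d\ge2$, and let $\cC(k)$ be its set of faces of size $k$.
We abbreviate $S\cup\{x\}$ to $Sx$.
A complex is \emph{$d$-partite} if its vertices are split into $d$ parts and no face has two vertices in one part.

Given a distribution $\pi_d$ of full support on $\cC(d)$, let $\pi_k$ be the law of a uniform $k$-subset of a random facet $F\sim\pi_d$.
We call $\cC$ \emph{unweighted} if $\pi_d$ is uniform.
The link $\cC_S$ of a face $S$ has the facets $F\setminus S$ for $F\supseteq S$, with the conditional distribution.
Objects belonging to the link carry an extra subscript $S$.

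The down step $P^\downarrow_k$ deletes a uniform element from a face of size $k$.
The up step $P^\uparrow_k$ from $S\in\cC(k)$ samples $F\sim\pi_d$ conditioned on $F\supseteq S$ and adds a uniform element of $F\setminus S$.
The down-up and up-down walks are $P^\vee_k=P^\downarrow_kP^\uparrow_{k-1}$ and $P^\wedge_k=P^\uparrow_kP^\downarrow_{k+1}$.
For $|S|\le d-2$, the local walk $G_S=2P^\wedge_{S,1}-I$ is the random walk on the graph with edge weights $\pi_{S,2}$.

For a chain $P$ reversible with respect to $\pi$, put $\cE_P(f,g)=\Ex_\pi[f\cdot(I-P)g]$ and $\Ent_\pi(f)=\Ex_\pi[f\log f]-\Ex_\pi f\log\Ex_\pi f$.
The modified log-Sobolev constant $\rho(P)$ is the infimum of $\cE_P(f,\log f)/\Ent_\pi(f)$ over non-constant $f>0$.
The mixing time $\tmix(P)$ is the first time at which the total variation distance to $\pi$ is at most $1/4$ from every starting state.

\subsection{The local-to-global bounds}

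We call $a=(a_0,\dots,a_{d-2})\in[0,1)^{d-1}$ an \emph{entropy profile} of $\cC$ if
\begin{align}\label{eqn:local}
  \Ent_{\pi_{S,1}}\big(P^\uparrow_{S,1}f\big)\le\frac{1+a_k}{2}\,\Ent_{\pi_{S,2}}(f)
\end{align}
for all $0\le k\le d-2$, $S\in\cC(k)$ and $f:\cC_S(2)\to\mathbb R_{\ge0}$.
Define
\begin{align*}
  \Gamma_i=\prod_{k<i}\frac{1-a_k}{1+a_k},&&
  g_k=\sum_{i=0}^{k-1}\Gamma_i,&&
  X_k=\frac{g_k}{\Gamma_{k-1}}.
\end{align*}
This agrees with \eqref{eqn:Xd}.
In the notation of \citet{GM20}, $s_k=2/(1+a_k)$ and $1/v_{k-2}=1-1/X_k$.

\begin{theorem}[\citealp{GM20,CLV20}]\label{thm:GM}
  If $\cC$ has entropy profile $a$, then for all $2\le k\le d$ and $f:\cC(k)\to\mathbb R_{\ge0}$,
  \begin{align}\label{eqn:global}
    \Ent_{\pi_{k-1}}\big(P^\uparrow_{k-1}f\big)\le\Big(1-\frac1{X_k}\Big)\Ent_{\pi_k}(f).
  \end{align}
\end{theorem}

An inequality of the form \eqref{eqn:global} with factor $1-c$ implies $\rho(P^\vee_k)\ge c$ and $\rho(P^\wedge_{k-1})\ge c$ \citep{CGM21,GM20}.
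Together with Pinsker's inequality, Theorem~\ref{thm:GM} also gives
\begin{align}\label{eqn:mixing-upper}
  \tmix(P^\vee_d)\le\big\lceil X_d\log\big(8\log(1/\pi_{\min})\big)\big\rceil .
\end{align}

\begin{theorem}[\citealp{AL20}]\label{thm:AL}
  If $\lambda_2(G_S)\le a_{|S|}$ whenever $|S|\le d-2$, then the spectral gap of $P^\vee_k$ is at least $\frac1k\prod_{i=0}^{k-2}(1-a_i)$ for all $2\le k\le d$.
\end{theorem}

We will verify \eqref{eqn:local} through a condition that also controls eigenvalues.
Say that $\cC$ is \emph{$\eps$-flat} for the profile $a$ if, for every face $S$ with $|S|\le d-2$ and every $\psi:\cC_S(1)\to\mathbb R$ of mean zero,
\begin{align}\label{eqn:flat}
  \Ex_{\{x,y\}\sim\pi_{S,2}}[\psi(x)\psi(y)]\le\eps\|\psi\|_p^2,\qquad\text{where }p=1+a_{|S|}.
\end{align}
Means and norms are taken under $\pi_{S,1}$.
The next lemma uses the convexity inequality of \citet{RX16}: on any probability space, and for $1<p\le2$,
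\begin{align}\label{eqn:RX}
  (\Ex\phi)^2+(p-1)\|\phi-\Ex\phi\|_p^2\le\|\phi\|_p^2 .
\end{align}
The rest of its proof is the usual duality between hypercontractivity and entropy inequalities \citep{AG76,CC09}.

\begin{lemma}\label{lem:flat}
  If $\cC$ is $\eps$-flat for $a$ and $0<\eps\le\min_k a_k$, then $a$ is an entropy profile of $\cC$, and $\lambda_2(G_S)\le\eps$ whenever $|S|\le d-2$.
\end{lemma}
\begin{proof}
  The left side of \eqref{eqn:flat} is $\Ex[\psi\cdot G_S\psi]$, and $\|\psi\|_p\le\|\psi\|_2$.
  This gives the eigenvalue bound.
  Next let $f\ge0$ have mean one under $\pi_{S,2}$, and put $\phi=(P^\uparrow_{S,1}f)^{1/p}$.
  By \eqref{eqn:flat} and \eqref{eqn:RX},
  \begin{align*}
    \Ex[\phi(x)\phi(y)]\le(\Ex\phi)^2+\eps\|\phi-\Ex\phi\|_p^2\le\|\phi\|_p^2=1.
  \end{align*}
  The variational formula for entropy now yields
  \[
    \Ent_{\pi_{S,2}}(f)\ge\Ex\big[f(\{x,y\})\log(\phi(x)\phi(y))\big]=\frac2p\Ent_{\pi_{S,1}}\big(P^\uparrow_{S,1}f\big).\qedhere
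  \]
\end{proof}

\section{Height functions}\label{sec:height}

In this section we reduce the construction of examples to solving linear inequalities.
Fix a profile $a\in(0,1)^{d-1}$.
For a function $h$ on faces and a face $Sxy$ with $x,y\notin S$ distinct, define the \emph{increment} and the \emph{slack}
\begin{align*}
  \Delta(S;x)&=h(Sx)-h(S),\\
  \sigma(S;x,y)&=(1+a_{|S|})\big(h(Sxy)-h(S)\big)-\Delta(S;x)-\Delta(S;y).
\end{align*}
The increment is defined in the same way for every face $Sx$.
We call $h:\cC\to\mathbb R_{\ge0}$ a \emph{height function with margin $\zeta>0$} if $h(\emptyset)=0$ and the following hold.
\begin{itemize}
  \item[(H1)] Every face $S$ lies in a facet $c(S)$ of height $h(S)$, and all other facets containing $S$ have height at least $h(S)+\zeta$.
  \item[(H2)] $\sigma(S;x,y)\ge\zeta$ for every face $Sxy$ not contained in $c(S)$.
\end{itemize}
By (H1), $h$ is monotone under inclusion.
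For a parameter $L>0$ we weight the facets by
\begin{align}\label{eqn:weights}
  \pi_d(F)\propto w(F):=2^{-\lfloor Lh(F)\rfloor}.
\end{align}
Put $N=d\,|\cC(d)|$, which bounds both the number of vertices and twice the number of facets.
The facets containing $S$ have total weight between $2^{-Lh(S)}$ and $N2^{-Lh(S)}$, and
\begin{align}\label{eqn:concentrate}
  \Pr_{F\sim\pi_d}[F\ne c(S)\mid F\supseteq S]\le N2^{-L\zeta}.
\end{align}

\begin{lemma}\label{lem:weights}
  If $h$ is a height function with margin $\zeta$, then $\cC$ with the weights \eqref{eqn:weights} is $\big(2N^5\,2^{-L\zeta/2}\big)$-flat.
\end{lemma}
\begin{proof}
  By rescaling $h$ and $L$ we may assume $\zeta=1$.
  Put $q=2^{-L}$.
  Fix $S$, and let $j=d-|S|\ge2$ and $p=1+a_{|S|}$.
  Let $\mu_x$ and $\mu_{xy}$ be the probabilities, given $F\supseteq S$, that $x\in F$ and that $x,y\in F$.
  Then $\pi_{S,1}(x)=\mu_x/j$, so $|\psi(x)|\le(j/\mu_x)^{1/p}\|\psi\|_p$.
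  If $\psi$ has mean zero, then $\sum_{x\ne y}\mu_x\mu_y\psi(x)\psi(y)\le0$, where the sum is over ordered pairs of vertices of the link.
  Hence
  \begin{align*}
    \Ex[\psi(x)\psi(y)]\le\frac1{j(j-1)}\sum_{x\ne y}(\mu_{xy}-\mu_x\mu_y)\psi(x)\psi(y)
    \le2\|\psi\|_p^2\sum_{x\ne y}\frac{|\mu_{xy}-\mu_x\mu_y|}{(\mu_x\mu_y)^{1/p}}.
  \end{align*}
  It suffices to bound each of the at most $N^2$ terms of the last sum by $N^3q^{1/2}$.
  Note that $q^{\Delta(S;x)}/N\le\mu_x\le Nq^{\Delta(S;x)}$.

  If $x,y\in c(S)$, then $\mu_x,\mu_y\ge1/N$, and $|\mu_{xy}-\mu_x\mu_y|\le1-\mu_x\le Nq$ by \eqref{eqn:concentrate}.
  The term is at most $N^3q$.

  Otherwise we may assume $x\notin c(S)$.
  Either $\mu_{xy}=0$, or $\mu_{xy}\le Nq^{h(Sxy)-h(S)}$ and (H2) gives
  \begin{align*}
    \frac{\mu_{xy}}{(\mu_x\mu_y)^{1/p}}\le N^3q^{\sigma(S;x,y)/p}\le N^3q^{1/2}.
  \end{align*}
  Now take $y'\in c(Sx)\setminus Sx$.
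  As $h(Sxy')=h(Sx)$, we have $1\le\sigma(S;x,y')\le(p-1)\Delta(S;x)$.
  Therefore $(\mu_x\mu_y)^{1-1/p}\le\mu_x^{(p-1)/p}\le Nq^{1/2}$.
  The term is at most the larger of these two quantities.
\end{proof}

As $L$ grows, the heights also give upper bounds on the modified log-Sobolev constants.

\begin{lemma}\label{lem:test}
  Let $h$ be a height function and let $T\in\cC(k)$ satisfy $h(T)>0$.
  With the weights \eqref{eqn:weights},
  \begin{align*}
    \limsup_{L\to\infty}\rho(P^\vee_k)&\le1-\frac1k\sum_{x\in T}\frac{h(T\setminus x)}{h(T)},\\
    \limsup_{L\to\infty}\rho(P^\wedge_{k})&\le1-\frac1d\sum_{x\in c(T)}\frac{h(c(T)\setminus x)}{h(T)}\qquad\text{if }k=d-1.
  \end{align*}
\end{lemma}
\begin{proof}
  Let $P$ be either walk.
  Fix a distribution $\nu$ of full support on $\cC(k)$ and take $f=\nu/\pi_k$.
  As $L\to\infty$ we have $\log f=(L\log2)h+O(1)$, so
  \begin{align*}
    \rho(P)\le\frac{\Ex_\nu[(I-P)\log f]}{\Ex_\nu\log f}=\frac{\Ex_\nu[h-Ph]}{\Ex_\nu h}+o(1).
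  \end{align*}
  By \eqref{eqn:concentrate}, an up step from any face $S$ stays inside $c(S)$, and so preserves the height, with probability $1-o(1)$.
  Thus $Ph$ converges, and its limit at $T$ is the average of the heights appearing in the statement.
  Finally let $\nu$ tend to the point mass at $T$.
\end{proof}

The weights can be removed by replacing each vertex with many copies.

\begin{lemma}\label{lem:unweighted}
  Let $0<\eps\le\min_ka_k$, and suppose that $\cC$ with the weights \eqref{eqn:weights} is $(\eps/2)$-flat.
  Then there is an unweighted $\eps$-flat complex $\widetilde\cC$ with
  $\log|\widetilde\cC(d)|=O\big(\frac d\eps\log\frac2{\eps\pi_{\min}}\big)$
  whose down-up and up-down walks project onto those of $\cC$.
  In particular, their modified log-Sobolev constants are no larger, and their mixing times no smaller, than those of $\cC$.
\end{lemma}
\begin{proof}
  Let $M=2^n$ be the least power of two that is at least $\big(64/(\eps\pi_{\min}^3)\big)^{3/\eps}$.
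  Since $w(c(\emptyset))=1$, we have $\pi_{\min}\le w(F)\le1$, so $w(F)M$ is an integer.
  For each facet $F$ choose $A_F\subseteq\mathbb F_2^n$ of this size such that $|\sum_{\alpha\in A_F}\chi(\alpha)|\le M^{2/3}$ for every non-trivial character $\chi$.
  By Hoeffding's inequality for sampling without replacement, a random choice fails with probability at most $2M\exp(-M^{1/3}/2)<1$.
  The facets of $\widetilde\cC$ are the sets $\{(x,\alpha_x):x\in F\}$ with $F\in\cC(d)$ and $\sum_x\alpha_x\in A_F$.

  A face above $S$, where $j=d-|S|\ge1$, lies in exactly $M^jw(F)$ facets above each $F\supseteq S$.
  So forgetting the labels $\alpha_x$ maps the distributions, up steps and down steps of $\widetilde\cC$ to those of $\cC$.
  The size bound follows from $|\widetilde\cC(d)|\le M^d/\pi_{\min}$.

  It remains to check \eqref{eqn:flat} in the link of a face above $S$, with $j\ge2$.
  Its vertex distribution is the product of $\pi_{S,1}$ and the uniform distribution on $\mathbb F_2^n$.
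  Let $\psi$ have mean zero and put $\bar\psi(x)=\Ex_\alpha\psi(x,\alpha)$.
  By assumption and Jensen's inequality, $\Ex[\bar\psi(x)\bar\psi(y)]\le\frac\eps2\|\psi\|_p^2$.
  If $j\ge3$, then given $F$ any two free labels are independent and uniform, and we are done.

  If $j=2$, then given $F=Sxy$ the two free labels have density $1+K(\alpha,\alpha')=\mathbf 1_{A_F}(s+\alpha+\alpha')/w(F)$, where $s$ is the sum of the fixed labels.
  The operator with kernel $K$ satisfies $\|K\|_{1\to\infty}\le1/\pi_{\min}$ and $\|K\|_{2\to2}\le M^{-1/3}/\pi_{\min}$.
  As $2(p-1)/p\ge\eps$, the Riesz--Thorin theorem gives $\|K\|_{p\to p'}\le M^{-\eps/3}/\pi_{\min}$, where $p'=p/(p-1)$.
  Also $\|\psi(x,\cdot)\|_p\le2\|\psi\|_p/\pi_{\min}$, because $\pi_{S,1}(x)\ge\pi_{\min}/2$.
  So $K$ contributes at most $4M^{-\eps/3}\pi_{\min}^{-3}\|\psi\|_p^2\le\frac\eps2\|\psi\|_p^2$ to the left side of \eqref{eqn:flat}.
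\end{proof}

Condition (H1) asks that every face can be completed at no cost.
For non-decreasing profiles we can arrange this by padding with vertices that do not affect the height.

Let $\cK$ be a $d$-partite complex and let $h:\cK\to\mathbb R_{\ge0}$ satisfy $h(\emptyset)=0$.
Suppose that some faces $R$ of size $d-1$ are \emph{marked}, each with one vertex $z(R)\notin R$ such that $R\cup\{z(R)\}\in\cK$ and $\Delta(R;z(R))=0$.
Add a new \emph{blank} vertex to each part, and for $T\in\cK$ let $\overline T$ be $T$ together with the blanks of the parts that $T$ misses.
The \emph{padding} of $\cK$ is the complex whose facets are the sets $\overline T$ for unmarked $T\in\cK$.
We extend $h$ to it by ignoring blanks.

\begin{lemma}\label{lem:padding}
  Let $0<a_0\le\dots\le a_{d-2}<1$.
  Suppose that all slacks in $\cK$, and all increments other than the $\Delta(R;z(R))$, are at least $\zeta>0$.
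  Then $h$ is a height function with margin $a_0\zeta$ on the padding of $\cK$.
  Moreover, $c(R)=R\cup\{z(R)\}$ for marked $R$, and $c(\emptyset)$ consists of blanks.
\end{lemma}
\begin{proof}
  Let $S$ be a face and $T$ its non-blank part.
  If $T$ is marked, then $S=T$ and we put $c(S)=T\cup\{z(T)\}$.
  Otherwise we put $c(S)=\overline T$.
  Any other facet containing $S$ has a non-blank vertex $x\notin T$ with $\Delta(T;x)\ge\zeta$.
  As $h$ is monotone, (H1) follows.

  For (H2) we have $|S|\le d-2$, so $c(S)=\overline T$ and we may assume that $x$ is not blank.
  If $y$ is blank, then $\sigma(S;x,y)=a_{|S|}\Delta(T;x)\ge a_0\zeta$.
  If not, then $\sigma(S;x,y)\ge\sigma(T;x,y)\ge\zeta$, because $a_{|S|}\ge a_{|T|}$.
\end{proof}

\section{Decay of relative entropy in one step}

We can now show that Theorem~\ref{thm:GM} is optimal for non-decreasing profiles.

\begin{theorem}\label{thm:main}
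  Let $d\ge2$, $0<a_0\le\dots\le a_{d-2}<1$ and $\eps>0$.
  There is an unweighted complex with entropy profile $a$, and with $\lambda_2(G_S)\le\eps$ whenever $|S|\le d-2$, such that
  \begin{align*}
    \frac1{X_k}\le\rho(P^\vee_k)\le\frac{1+\eps}{X_k}\qquad\text{for all }2\le k\le d.
  \end{align*}
  In particular, for these profiles the factor $1-1/X_k$ in \eqref{eqn:global} cannot be decreased.
\end{theorem}
\begin{proof}
  The lower bound follows from Theorem~\ref{thm:GM}.
  We may assume $\eps\le a_0$.
  Let $a'=(1-\xi)a$ for a small $\xi>0$, and let $\Gamma'$, $g'$ and $X'$ be the quantities defined by $a'$.
  Take $\cK$ to be a single simplex on $d$ vertices, with no marked faces, and set $h(T)=g'_{|T|}$.
  For $|S|=k$ the increments are $\Gamma'_k>0$.
  Since $(1+a'_k)(\Gamma'_k+\Gamma'_{k+1})=2\Gamma'_k$, the slacks are
  \begin{align*}
    \sigma(S;x,y)=(a_k-a'_k)(\Gamma'_k+\Gamma'_{k+1})>0 .
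  \end{align*}
  By Lemma~\ref{lem:padding}, $h$ is a height function on the padding of $\cK$.
  Lemma~\ref{lem:test}, applied to a face with $k$ non-blank vertices and no blanks, gives
  \begin{align*}
    \limsup_{L\to\infty}\rho(P^\vee_k)\le1-\frac{g'_{k-1}}{g'_k}=\frac1{X'_k}.
  \end{align*}
  Choose $\xi$ small and then $L$ large.
  The required upper bounds then hold for all $k$, and the complex is $(\eps/2)$-flat by Lemma~\ref{lem:weights}.
  Lemmas~\ref{lem:unweighted} and~\ref{lem:flat} complete the proof.
\end{proof}

\subsection{The up-down walk}

Theorem~\ref{thm:GM} gives $\rho(P^\wedge_k)\ge1/X_{k+1}$.
Here there is room for improvement, because a single step of the induction of \citet{AL20} does carry over to entropy.

\begin{theorem}\label{thm:up-down}
  If $\cC$ has entropy profile $a$, then for all $1\le k\le d-1$,
  \begin{align}\label{eqn:up-down}
    \rho(P^\wedge_k)\ge\frac k{k+1}\cdot\frac{1-a_{k-1}}{X_k}.
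  \end{align}
  If $0<a_0\le\dots\le a_{d-2}<1$ and $k=d-1$, then the right side is the infimum of $\rho(P^\wedge_k)$ over unweighted complexes with entropy profile $a$.
\end{theorem}
\begin{proof}
  For $S\in\cC(k-1)$, inequality \eqref{eqn:local} implies $\rho(G_S)=2\rho(P^\wedge_{S,1})\ge1-a_{k-1}$.
  The stationary walk $P^\wedge_k$ moves with probability $k/(k+1)$.
  When it does, it goes from $Sx$ to $Sy$, where $S\sim\pi_{k-1}$ and $(x,y)$ is a stationary step of $G_S$.
  Writing $f_S(x)=f(Sx)$, we get
  \begin{align*}
    \cE_{P^\wedge_k}(f,\log f)=\frac k{k+1}\Ex_S\,\cE_{G_S}(f_S,\log f_S)\ge\frac{k(1-a_{k-1})}{k+1}\Ex_S\Ent_{\pi_{S,1}}(f_S).
  \end{align*}
  By the chain rule, the last expectation equals $\Ent_{\pi_k}(f)-\Ent_{\pi_{k-1}}(P^\uparrow_{k-1}f)$.
  This is at least $\Ent_{\pi_k}(f)/X_k$, by Theorem~\ref{thm:GM} for $k\ge2$ and trivially for $k=1$.
  This proves \eqref{eqn:up-down}.

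  For the second claim, take $a'$ as in the previous proof, and for $0\le i\le d-1$ put $u_i=\Gamma'_i\prod_{l=i}^{d-2}(1-a'_l)$.
  Then $u_i=(1+a'_i)u_{i+1}$.
  Let $\cK$ be the simplex on $R\cup\{z\}$, where $|R|=d-1$, and mark $R$ with $z(R)=z$.
  For $T\subseteq R$ of size $i$, set
  \begin{align*}
    h(T)=g'_i,&&h(Tz)=g'_{i+1}-u_i .
  \end{align*}
  The increments are $\Gamma'_i$, $\Gamma'_i-u_i$ and $\Gamma'_{i+1}+u_i-u_{i+1}$.
  All are positive except for $\Delta(R;z)=0$.
  For $x,y\in R\setminus T$, the slacks computed with the profile $a'$ are
  \begin{align*}
    \sigma(T;x,y)&=0,\qquad\sigma(T;x,z)=u_i-(1+a'_i)u_{i+1}=0,\\
    \sigma(Tz;x,y)&=2u_{i+1}-(1+a'_{i+1})u_{i+2}-(1-a'_{i+1})u_i=u_{i+1}\big(1-(1-a'_{i+1})(1+a'_i)\big)\ge0 .
  \end{align*}
  So they are positive for the profile $a$, and Lemma~\ref{lem:padding} applies.
  Lemma~\ref{lem:test} at the face $R$ gives
  \begin{align*}
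    \limsup_{L\to\infty}\rho(P^\wedge_{d-1})\le\frac{d-1}d\cdot\frac{u_{d-2}}{g'_{d-1}}=\frac{d-1}d\cdot\frac{1-a'_{d-2}}{X'_{d-1}} .
  \end{align*}
  We conclude as in Theorem~\ref{thm:main}.
\end{proof}

For the constant profile $a_k=\theta$, the bound \eqref{eqn:up-down} exceeds $1/X_{k+1}$ by a factor tending to $1+\theta$ as $k\to\infty$.

\subsection{Comparison with the variance bound}

Theorem~\ref{thm:main} shows that Theorem~\ref{thm:AL} becomes false when variance is replaced by entropy.
This happens already for $d=3$ and $a_0=a_1=1/2$, where Theorem~\ref{thm:AL} gives $1/12$ and $1/X_3=1/13$.
For the constant profile $\theta$, the two rates differ by a factor of at least $(1+\theta)^{d-1}/d$.
For the profile
\begin{align}\label{eqn:profile}
  a_k=\min\Big\{\theta,\frac\eta{d-k-1}\Big\},
\end{align}
with $\theta\in(0,1)$ and $\eta>0$ fixed, we have $\Gamma_{d-j}/\Gamma_{d-1}=\Theta(j^{2\eta})$.
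The worst modified log-Sobolev constant of $P^\vee_d$ is therefore $\Theta(d^{-1-2\eta})$, while Theorem~\ref{thm:AL} gives a spectral gap of $\Omega(d^{-1-\eta})$.

Theorem~\ref{thm:GM} is not optimal for every profile.
Linearizing \eqref{eqn:local} gives $\lambda_2(G_S)\le a_{|S|}$.
So if $a_{d-2}=0$, then trickling down \citep{Opp18} gives $\lambda_2(G_S)\le0$ for all $S$, and the contraction factor is at most $1-1/k$ by \citet{CGM21}, whatever the other entries of the profile are.
We do not know whether Theorem~\ref{thm:main} extends to all positive profiles that are admissible in the sense of \citet{GM20}, meaning that $a_{k-1}\le a_k/(1-a_k)$.

\section{Mixing time}\label{sec:mixing}

Before the weights are removed, the example in Theorem~\ref{thm:main} is an exchangeable distribution on $\{0,1\}^d$.
For large $L$, each update almost always writes a blank, so the walk mixes in $O(d\log d)$ steps.
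To match \eqref{eqn:mixing-upper}, we need a complex in which the walk keeps recreating a nearly extremal configuration.

\begin{theorem}\label{thm:mixing}
  For every $\theta\in(0,1)$ there is a constant $C$ such that the following holds whenever $C\le\eta\le d$.
  There is an unweighted complex with the entropy profile \eqref{eqn:profile}, and with $\lambda_2(G_S)\le d^{-2}$ whenever $|S|\le d-2$, such that $\pi_{\min}\le2^{-d}$ and
  \begin{align*}
    \tmix(P^\vee_d)\ge\eta^{-C}X_d\log\log(1/\pi_{\min}).
  \end{align*}
\end{theorem}

By Theorem~\ref{thm:AL}, this walk has spectral gap at least $1/(2d)$.

Each vertex will carry a real label, equal to the height of the face that it was created to complete.
On the top $O(\log\eta)$ levels the height is an exponential moving average of the labels, which lets a new vertex enter a facet at no cost.
On the lower levels the new vertex is almost as expensive as the old ones, and the heights imitate those of Theorem~\ref{thm:main}.
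Throughout this section, implicit constants depend only on $\theta$, and $\eta$ is large in terms of $\theta$.

\subsection{The heights}

Put
\begin{align*}
  b=\frac\theta2,&&\beta=1-b,&&J=2+\Big\lceil\frac{4\log\eta}{\log(1/\beta)}\Big\rceil,&&m=d-J .
\end{align*}
Then $b<\beta$ and $(J+1)^5\le\eta$.
In particular $m\ge1$, and $a_k=\theta$ for $k\ge m$.
Define
\begin{align*}
  \gamma_j=\beta^{1-j}\quad(1\le j\le J),&&
  \gamma_j=\frac{1+a_{d-j}}{1-a_{d-j}}\Big(1-\frac1{j^2}\Big)\gamma_{j-1}\quad(J<j\le d),
\end{align*}
and
\begin{align*}
  Z=\frac1b+\sum_{j=2}^d\gamma_j,&&\delta=\frac1{bZ},&&\omega_k=\frac1Z\sum_{j=d-k+1}^d\gamma_j\quad(0\le k\le d).
\end{align*}
A downward induction gives $1-\omega_k=\gamma_{d-k}/(bZ)$ for $m\le k\le d-1$.
Hence all $\omega_k<1$, and
\begin{align}\label{eqn:omega}
  \omega_{d-1}=1-\delta,&&\omega_{k+1}=\beta\omega_k+b\quad(m\le k\le d-1).
\end{align}

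\begin{lemma}\label{lem:parameters}
  We have $\gamma_j\ge\gamma_{j-1}\ge\eta^3j^5$ for $J\le j\le d$, and $\eta^{-O(1)}X_d\le Z\le d^{O(\eta)}$.
\end{lemma}
\begin{proof}
  First, $\gamma_J\ge\gamma_{J-1}\ge\eta^4\ge\eta^3(J+1)^5$.
  Since $J$ and $\eta$ are large, for $j>J$ we have $a_{d-j}\ge6/j$ and
  $\gamma_j/\gamma_{j-1}\ge(1+12/j)(1-j^{-2})\ge(1+1/j)^5$.
  The first claim follows by induction.

  Put $r_j=\Gamma_{d-j}/\Gamma_{d-1}$, so that $X_d=\sum_{j=1}^dr_j$.
  Using $1\le1/\beta\le\frac{1+\theta}{1-\theta}$ and $\prod_{j\ge2}(1-j^{-2})=1/2$, we get $r_j/(2r_J)\le\gamma_j\le r_j$.
  The second claim follows, as $r_J=\eta^{O(1)}$ and $\log r_d\le\sum_k2a_k/(1-\theta)=O(\eta\log d)$.
\end{proof}

A vertex is a pair $(i,H)$ consisting of a part $i\in[d]$ and a \emph{label} $H\in(0,1]$.
Set $h(\emptyset)=0$.
If $T$ consists of $k\ge1$ vertices from distinct parts, and $y\in T$ has the smallest label $H$, set
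\begin{align}\label{eqn:h}
  h(T)=\begin{cases}\omega_kH&\text{if }k\le m,\\ \beta\,h(T\setminus y)+bH&\text{if }k>m.\end{cases}
\end{align}
This depends only on the multiset of labels.
By \eqref{eqn:omega}, it has the following \emph{averaging property}: if the labels of $T$ are listed in non-increasing order, then $h(T)/\omega_k$ is a convex combination of those in positions $\min\{k,m\},\dots,k$.

\subsection{Trajectories}

A word $(i_1,\dots,i_t)$ over $[d]$ determines sets $F_0,\dots,F_t$ as follows.
Let $F_0=\{(i,1):i\in[d]\}$, and let $H_s=1$ for $s\le0$.
For $s\ge1$, obtain $R_s$ from $F_{s-1}$ by deleting its vertex in part $i_s$, and put
\begin{align*}
  H_s=h(R_s),&&z_s=(i_s,H_s),&&F_s=R_s\cup\{z_s\}.
\end{align*}
The \emph{birth time} of the vertex of $F_t$ in part $i$ is the last $s\le t$ with $i_s=i$, or $i-d$ if there is none.
Its \emph{age} in $F_t$ is $t$ minus its birth time.
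Ages are distinct non-negative integers, and a vertex born at time $s$ has label $H_s$.

Call the word \emph{good} if, for all $0\le s\le t$ and $1\le j\le d-1$, the $(j+1)$-th youngest vertex of $F_s$ has age at most $2\eta^2j^3$.
Prefixes of good words are good.
Put $t_*=\lceil Z\log Z\rceil$.

\begin{lemma}\label{lem:good}
  A uniformly random word of length $t_*$ is good with probability at least $9/10$.
\end{lemma}
\begin{proof}
  Fix $s$ and $j$, and put $B=\lceil\eta^2j^3\rceil$.
  The age in question is at most $s+j$.
  So the condition can fail only if $s\ge B$ and the letters $i_{s-B+1},\dots,i_s$ take at most $j$ values.
  This has probability at most $d^j(j/d)^B$.

  We have $j^2\log(d/j)\ge\frac12\log d$.
  This is clear for $j\le\sqrt d$, and for $\sqrt d<j\le d-1$ it follows from $\log(d/j)\ge1/(2j)$.
  The probability is thus at most $d^{j(1-\eta^2/2)}\le d^{1-\eta^2/2}$.
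  By Lemma~\ref{lem:parameters} there are only $d^{O(\eta)}$ pairs $(s,j)$, and a union bound finishes the proof.
\end{proof}

For $S\subseteq F_t$, let $e_t(S)=0$ if $|S|\le m$.
Otherwise let $e_t(S)$ be the age in $F_t$ of the $m$-th oldest vertex of $S$.
This vertex is not the youngest in $F_t$, and is no older than the $(J+1)$-th youngest.
So for a good word and $|S|>m$ we have $1\le e_t(S)\le2\eta^2J^3$.

\begin{lemma}\label{lem:trajectory}
  For every good word of length $t\ge0$, the following hold.
  \begin{enumerate}
    \item If $t\ge1$, then $(1-\delta)H_{t-1}\le H_t\le H_{t-1}$ and $h(F_t)=h(R_t)=H_t$.
    \item All slacks $\sigma(S;x,y)$ within $F_t$ are at least $b^{e_t(S)}H_t/Z$. So are all increments $\Delta(S;x)$ within $F_t$, except for $\Delta(R_t;z_t)=0$ when $t\geq 1$.
  \end{enumerate}
\end{lemma}
\begin{proof}
  We use induction on $t$.
  For (1), the induction hypothesis shows that $h$ is monotone on subsets of $F_{t-1}$.
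  So $H_t\le h(F_{t-1})\le H_{t-1}$, where for $t=1$ we use $h(F_0)=\omega_d<1$.
  All labels in $R_t$ are at least $H_{t-1}$, so the averaging property gives $H_t\ge\omega_{d-1}H_{t-1}=(1-\delta)H_{t-1}$.
  In particular, listing $F_t$ from oldest to youngest puts its labels in non-increasing order.
  By \eqref{eqn:h},
  \begin{align}\label{eqn:peel}
    h(Uz_t)=\beta\,h(U)+b\,h(R_t)\qquad\text{for }U\subseteq R_t\text{ with }|U|\ge m .
  \end{align}
  Taking $U=R_t$ completes (1).

  For (2), write $k=|S|$ and $j=d-k$.
  If all labels were $1$, the increment and the slack would be $\gamma_j/Z$ and $\kappa_j/Z$, where for $j\ge2$
  \begin{align*}
    \kappa_j=(1+a_k)\gamma_{j-1}-(1-a_k)\gamma_j .
  \end{align*}
  For $j\le J$ we have $\kappa_j\ge\theta\gamma_{j-1}$, because $(1-\theta)\gamma_j\le\beta\gamma_j=\gamma_{j-1}$.
  For $j>J$ we have $\kappa_j=(1+a_k)\gamma_{j-1}/j^2$.

  \smallskip\noindent\emph{Case 1: $k\le m$.}
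  Let $S\subseteq U\subseteq F_t$.
  By the averaging property, $h(U)$ involves only labels of the $\min\{j+1,d\}$ youngest vertices of $F_t$.
  These have age at most $A=2\eta^2j^3$, so by (1) their labels lie between $H_t$ and $(1-\delta)^{-A}H_t$.
  As $Z\ge\gamma_j\ge\eta^3j^5$, we have $A\delta\le1/2$, and so $(1-\delta)^{-A}\le1+2A\delta$.
  Therefore
  \begin{align*}
    0\le h(U)-\omega_{|U|}H_t\le\frac{4\eta^2j^3}b\cdot\frac{H_t}Z .
  \end{align*}
  By Lemma~\ref{lem:parameters}, both $\gamma_j$ and $\kappa_j$ are at least $\theta\eta^3j^3$.
  Since $\sigma(S;x,y)=(1+a_k)h(Sxy)+(1-a_k)h(S)-h(Sx)-h(Sy)$, the increment and the slack are both at least
  \begin{align*}
    \Big(\theta\eta^3-\frac{8\eta^2}b\Big)j^3\,\frac{H_t}Z\ge\frac{H_t}Z .
  \end{align*}

  \smallskip\noindent\emph{Case 2: $k>m$.}
  If $t=0$, then all labels are $1$, and the claim follows from $\gamma_j\ge1$, $\kappa_j\ge\theta$ and $e_0(S)\ge1$.
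  Let $t\ge1$ and $z=z_t$.
  We compare with an increment or slack within $R_t$.
  \begin{itemize}
    \item If $z$ does not occur in the quantity, then the quantity is itself within $R_t$.
    \item If $z\in S$, then by \eqref{eqn:peel} and $a_{k-1}=\theta$, it equals $\beta$ times the same quantity with $S\setminus z$ in place of $S$.
    \item For $\Delta(S;z)$ with $S\ne R_t$, take $y\in R_t\setminus S$. Then $\Delta(S;z)=b\,(h(R_t)-h(S))\ge b\,\Delta(S;y)$.
    \item For $\sigma(S;y,z)$, put $W=h(Syz)-h(S)$. By \eqref{eqn:peel}, $W=\Delta(S;z)+\beta\Delta(S;y)$, and $h(Syz)\ge h(Sy)$, so $W\ge\Delta(S;y)$. Hence $\sigma(S;y,z)=\theta W-b\,\Delta(S;y)\ge b\,\Delta(S;y)$.
  \end{itemize}
  In each case the quantity is at least $b$ times an increment or slack based at $S\setminus z$ within $R_t\subset F_{t-1}$.
  This is not the exceptional increment of $F_{t-1}$, since $|R_t|=d-1$.
  The induction hypothesis finishes the proof, as $e_{t-1}(S\setminus z)\le e_t(S)-1$ and $H_{t-1}\ge H_t$.
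\end{proof}

With these lemmas in hand, we can assemble the complex.

\begin{proof}[Proof of Theorem~\ref{thm:mixing}]
  Let $\cK$ be the complex generated by the sets $F_t$, over all good words of length $t\le t_*$.
  Mark each $R_t$ with $z(R_t)=z_t$.
  This is consistent between words, because $z_t$ is determined by the set $R_t$.
  By Lemma~\ref{lem:trajectory}, the hypothesis of Lemma~\ref{lem:padding} holds with
  \begin{align*}
    \zeta=\frac{b^{2\eta^2J^3}(1-\delta)^{t_*}}Z,\qquad\text{so that}\qquad\log\frac1\zeta=O(\eta^3\log Z).
  \end{align*}
  Let $\cC$ be the padding of $\cK$.
  Its height function has margin $a_0\zeta\ge\zeta/d$ and takes values in $[0,1]$.
  It has at most $2^{d+1}d^{t_*}$ facets, and $Z\ge d$, so $\log N\le Z^{O(1)}$.

  Put $\eps=d^{-2}$, and give $\cC$ the weights \eqref{eqn:weights}, with $L$ defined by
  \begin{align*}
    2^{-La_0\zeta/2}=\frac\eps{4N^5t_*}.
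  \end{align*}
  By Lemma~\ref{lem:weights}, $\cC$ is $(\eps/2)$-flat.
  Let $\widetilde\cC$ be the unweighted complex from Lemma~\ref{lem:unweighted}.
  By Lemma~\ref{lem:flat}, it has the required entropy profile and eigenvalues.
  It has $M^d\ge2^d$ facets above $c(\emptyset)$ alone.
  Every facet of $\cC$ has probability at least $2^{-L}/N$, and $\log L=O(\eta^3\log Z)$.
  So the size bound in Lemma~\ref{lem:unweighted} gives
  \begin{align}\label{eqn:size}
    \log\log|\widetilde\cC(d)|=O(\eta^3\log Z).
  \end{align}

  Now run the down-up walk on $\cC$ from $F_0$.
  As $\cC$ is $d$-partite, the parts chosen in the down steps form a uniformly random word.
  Suppose that the walk is at $F_{t-1}$ and that $(i_1,\dots,i_t)$ is good, where $t\le t_*$.
  By \eqref{eqn:concentrate}, it then moves to $c(R_t)=F_t$ except with probability at most $1/(10t_*)$.
  With Lemma~\ref{lem:good}, the walk therefore meets no blank vertex up to time $t_*$ with probability at least $4/5$.
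  On the other hand, by \eqref{eqn:concentrate} the all-blank facet $c(\emptyset)$ has stationary probability at least $9/10$.

  So the mixing time on $\cC$, and hence on $\widetilde\cC$, exceeds $t_*$.
  By Lemma~\ref{lem:parameters} and \eqref{eqn:size},
  \[
    t_*\ge Z\log Z\ge\eta^{-O(1)}X_d\log\log|\widetilde\cC(d)| .\qedhere
  \]
\end{proof}

The assumption that $\eta$ is large is used to make the increments $\gamma_j$ outgrow the ages of the vertices.
For small $\eta$, Theorem~\ref{thm:main} still shows that $1+2\eta$ is the right exponent for the modified log-Sobolev constant, but we leave open whether it is the right exponent for the mixing time.

\end{document}
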